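\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\faces}{\mathrm{faces}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\transp}{^{\mathsf{T}}}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof of quadratic growth relative to a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f(u)=g(Eu)+\ip{b}{u}$ with $g$ strongly convex grows quadratically away from its minimizers on a polytope. Gutman and Pe\~na bounded the rate of this growth from below by the {\em local facial distance} of an associated polytope.

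We give a short proof of their theorem, with the same hypotheses and the same constant. Take the optimal convex combination nearest to a given one and cancel the weight that the two have in common. One remainder lies in a face, and the other uses no generator from that face. The theorem follows directly, without linear programming duality, induction, or Hoffman's bound. The same observation gives the diameter-to-facial-distance formula for the relative condition number of a quadratic function.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Let $A\in\R^{m\times n}$ and let $\conv(A)=\{Ax:x\in\Delta_{n-1}\}$ be the convex hull of its columns, where $\Delta_{n-1}\subseteq\R^n$ is the standard simplex. Consider the problem
\begin{equation}\label{eq.prob}
f^\star=\min_{u\in\conv(A)}f(u),\qquad f(u)=g(Eu)+\ip{b}{u},
\end{equation}
where $g$ is strongly convex. Although $f$ need not be strongly convex, the gap $f(Ax)-f^\star$ is at least a positive multiple of the squared $\ell_1$ distance from $x$ to the set of optimal weights. The main theorem of Gutman and Pe\~na~\cite[Theorem 1]{GutmP18} gives an explicit multiple in terms of the {\em local facial distance} of Pe\~na and Rodr\'iguez~\cite{PenaR19}. This makes explicit the linear rate obtained in~\cite[Section 3]{GutmP18} for the Frank-Wolfe algorithm with away steps.

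The difficult part of the theorem is an error bound on the weights, which~\cite{GutmP18} obtains in two stages. The first stage~\cite[Lemma 1]{GutmP18} applies complementary slackness to a primal-dual pair of linear programs to find a long segment in a prescribed direction. The second~\cite[Lemma 2]{GutmP18} uses two more linear programs and a maximality argument to accumulate small moves along such segments into the error bound.

We replace both stages by a single exchange of weights, Lemma~\ref{lemma.main} below. It writes the whole residual as one multiple of a vector joining a face to the convex hull of the remaining columns, and the multiplier is exactly half the distance to be bounded. Apart from the definition of a face, it uses only the fact that each point of a polytope is in the relative interior of some face. Since its conclusion is an identity between vectors, it applies equally to norms and to the non-homogeneous function that defines the local facial distance.

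The exchange idea is not new. It is due to Garber and Hazan~\cite[Section 5]{GarbH16}, who pass from one point of a polytope to another by moving as little weight as possible. They show that each vertex losing weight is slack in some constraint that is tight at the point receiving the weight. They then bound the weight moved in terms of the dimension and of an inequality description of the polytope. Our contribution is the observation that this exchange, stated in terms of faces, already gives the local facial distance bound with no further estimate. We also keep two elementary steps from~\cite{GutmP18}: the strong convexity inequality~\eqref{eq.gap}, and the splitting of a difference of weights into positive and negative parts, which is used there to analyze the algorithm.

Several other arguments are close to ours. Pe\~na and Rodr\'iguez~\cite{PenaR19} used duality to identify the facial distance with the pyramidal width of Lacoste-Julien and Jaggi~\cite{LacoJ15}. Braun et al.~\cite[Proposition 2.31]{BrauCC22} prove that identity directly, also by means of minimal faces, through an induction over faces and supports. The inequality they obtain is the dual form of the first stage above, for the ordinary facial distance. Beck and Shtern~\cite{BeckS17} and the later article of Gutman and Pe\~na~\cite[Theorem 4]{GutmP21} establish quadratic growth for the same class of functions, with Hoffman-type constants in place of the local facial distance. For the facial distance as a Hoffman constant see~\cite{PenaVZ18}, and for recent work on computing and bounding it see~\cite{DezaMPW26,PenaW26}.

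Section~\ref{sec.growth} states the theorem and contains its entire proof. Section~\ref{sec.geom} uses the same lemma to recover the formula of~\cite{GutmP18} for the relative condition number of a quadratic function, and shows that the constant in the theorem is attained.

\section{Quadratic growth relative to a polytope}
\label{sec.growth}

Throughout, $\R^n$ carries the $\ell_1$ norm. The norms on the other spaces are arbitrary unless we say otherwise. For a matrix $A$ with columns $a_1,\dots,a_n$, a point $u\in\conv(A)$, and $x\in\Delta_{n-1}$, put
\[
Z_A(u):=\{z\in\Delta_{n-1}:Az=u\},\qquad I(x):=\{i:x_i>0\}.
\]
We write $A\setminus G$ for the set of columns of $A$ outside a set $G$, and $\dist(x,Z):=\min_{z\in Z}\|x-z\|_1$.

A {\em face} of a polytope $P$ is a convex subset $F\subseteq P$ that contains every segment of $P$ whose relative interior it meets. The set $\faces(P)$ of faces is finite, and a face of a face is a face. The definition gives, for $F\in\faces(\conv(A))$ and $z\in\Delta_{n-1}$,
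\begin{equation}\label{eq.face}
Az\in F\iff a_i\in F\ \text{ for all } i\in I(z).
\end{equation}
We will also use the textbook fact that every point of a convex set lies in the relative interior of one of its faces~\cite[Theorem 18.2]{Rock70}.

\subsection{The growth constant and the local facial distance}

The first definition is the version in~\cite{GutmP18} of a constant of Necoara, Nesterov, and Glineur~\cite{NecoNG19}.

\begin{definition}
Let $f$ be convex and differentiable on $\conv(A)$, with minimum value $f^\star$ there, and let $Z^\star:=\{z\in\Delta_{n-1}:f(Az)=f^\star\}$. The {\em quadratic functional growth constant} is
\[
\mu^\star_{f,A}:=\inf_{x\in\Delta_{n-1}\setminus Z^\star}\frac{2(f(Ax)-f^\star)}{\dist(x,Z^\star)^2}.
\]
\end{definition}

For $v\in\R^p$ and $\bar r=(r,\rho)\in\R^p\times\R$ let
\[
\|\bar r\|_v:=\sqrt{\|r\|^2+|\ip{v}{r}+\rho|}.
\]
This function is continuous and vanishes only at zero. It is not homogeneous, but $\delta\ge\delta^2$ on $[0,1]$ gives
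\begin{equation}\label{eq.scale}
\|\delta\bar r\|_v\ge\delta\|\bar r\|_v\quad\text{for all }\delta\in[0,1].
\end{equation}

\begin{definition}
Let $\bar A\in\R^{(p+1)\times n}$ have at least two different columns, let $v\in\R^p$, and let $F(v)$ be the face $\Argmin_{\bar u\in\conv(\bar A)}\ip{(v,1)}{\bar u}$. The {\em local facial distance} is
\[
\Phi_v(\bar A):=\min_{\substack{G\in\faces(F(v))\\ \emptyset\ne G\ne\conv(\bar A)}}\ \ \min_{\substack{s\in\conv(\bar A\setminus G)\\ t\in G}}\|s-t\|_v.
\]
\end{definition}

The outer minimum runs over a finite family, which is nonempty because it includes the vertices of $F(v)$. For each $G$ in this family, the sets $G$ and $\conv(\bar A\setminus G)$ are nonempty and compact, and they are disjoint by~\eqref{eq.face}. Hence $\Phi_v(\bar A)>0$.

As in~\cite{GutmP18}, we call a convex function $g$ {\em $\mu_g$-strongly convex} on a set $S$ if it is differentiable on $S$ and
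\[
g(r')\ge g(r)+\ip{\nabla g(r)}{r'-r}+\frac{\mu_g}{2}\|r'-r\|^2\quad\text{for all }r,r'\in S.
\]

\begin{theorem}[{Gutman and Pe\~na~\cite[Theorem 1]{GutmP18}}]\label{thm.main}
Let $A\in\R^{m\times n}$, $E\in\R^{p\times m}$, and $b\in\R^m$. Let $g:\R^p\to\R\cup\{\infty\}$ be $\mu_g$-strongly convex on $\conv(EA)$ with $\mu_g>0$, and put
\[
f(u):=g(Eu)+\ip{b}{u},\qquad \bar A:=\matr{EA\\ \frac{2}{\mu_g}b\transp A}.
\]
If $\bar A$ has at least two different columns, then $v:=\frac{2}{\mu_g}\nabla g(Eu^\star)$ does not depend on the choice of a minimizer $u^\star$ of~\eqref{eq.prob}, and
\begin{equation}\label{eq.main}
\mu^\star_{f,A}\ge\frac{\mu_g\cdot\Phi_v(\bar A)^2}{4}>0.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm.main}}

All of the geometry is in the next lemma, which holds for any matrix and will be applied to $\bar A$.

\begin{lemma}\label{lemma.main}
Let $F\in\faces(\conv(A))$, $u\in F$, and $x\in\Delta_{n-1}\setminus Z_A(u)$. Put $\delta:=\frac12\dist(x,Z_A(u))\in(0,1]$. Then there is a face $G$ of $F$, with $\emptyset\ne G\ne\conv(A)$, such that
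\[
Ax-u=\delta(s-t)\quad\text{for some } s\in\conv(A\setminus G)\text{ and } t\in G.
\]
\end{lemma}

\begin{proof}
Choose $z\in Z_A(u)$ nearest to $x$, and let $c\ge0$ be the componentwise minimum of $x$ and $z$. The entries of $x-z$ sum to zero, so its positive part $x-c$ and its negative part $z-c$ both have norm $\delta$. Thus
\[
x=c+\delta y,\qquad z=c+\delta w,\qquad\text{with } y,w\in\Delta_{n-1},
\]
and $Ax-u=\delta(s-t)$ for $s:=Ay$ and $t:=Aw$. Since $I(w)\subseteq I(z)$, we have $t\in F$ by~\eqref{eq.face}. Let $G$ be the face of $F$ that has $t$ in its relative interior.

Suppose $a_i\in G$ for some $i\in I(y)$. Then $t':=t+\epsilon(t-a_i)\in G$ for small $\epsilon>0$, so $t=(t'+\epsilon a_i)/(1+\epsilon)$ equals $Aw'$ for some $w'\in\Delta_{n-1}$ with $w'_i>0$. The point $z':=c+\delta w'$ belongs to $Z_A(u)$. Since $y_i$ and $w'_i$ are both positive,
\[
\|x-z'\|_1=\delta\|y-w'\|_1<2\delta,
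\]
contrary to the choice of $z$. Hence $a_i\notin G$ for all $i\in I(y)$. This gives both $s\in\conv(A\setminus G)$ and $G\ne\conv(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix a minimizer $u^\star=Az^\star$ with $z^\star\in Z^\star$, and put $v:=\frac{2}{\mu_g}\nabla g(Eu^\star)$ and $\bar u:=\bar Az^\star$. For every $x\in\Delta_{n-1}$, first-order optimality of $u^\star$ gives
\[
\ip{(v,1)}{\bar Ax-\bar u}=\frac{2}{\mu_g}\ip{\nabla f(u^\star)}{Ax-u^\star}\ge0.
\]
Therefore $\bar u\in F(v)$ and, by the strong convexity of $g$,
\begin{equation}\label{eq.gap}
f(Ax)-f^\star\ge\ip{\nabla f(u^\star)}{Ax-u^\star}+\frac{\mu_g}{2}\|EAx-Eu^\star\|^2=\frac{\mu_g}{2}\|\bar Ax-\bar u\|_v^2.
\end{equation}
This shows that $Z^\star\subseteq Z_{\bar A}(\bar u)$. The two sets are equal because $\bar Ax$ determines $f(Ax)$. In particular, all minimizers have the same image under $E$, and so give the same $v$.

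Now let $x\in\Delta_{n-1}\setminus Z^\star$ and $\delta:=\frac12\dist(x,Z^\star)$. Lemma~\ref{lemma.main}, applied to $\bar A$, $F(v)$, and $\bar u$, gives $\bar Ax-\bar u=\delta(s-t)$, where $\|s-t\|_v\ge\Phi_v(\bar A)$ by the definition of $\Phi_v(\bar A)$. By~\eqref{eq.gap} and~\eqref{eq.scale},
\[
\frac{2(f(Ax)-f^\star)}{\dist(x,Z^\star)^2}\ge\frac{\mu_g\|\delta(s-t)\|_v^2}{4\delta^2}\ge\frac{\mu_g\cdot\Phi_v(\bar A)^2}{4}.\qedhere
\]
\end{proof}

Treating the whole residual at once also avoids a difficulty in the original argument. The proof of~\cite[Lemma 2]{GutmP18} takes $\bar r/\|\bar r\|_v$ to be unchanged when the residual $\bar r=\bar Ax-\bar u$ is shortened, and this holds only when $\bar Ax\in F(v)$. The proof above needs only the inequality~\eqref{eq.scale}.

\section{Geometric consequences}
\label{sec.geom}

Nothing in this section is needed for Theorem~\ref{thm.main}. For $A$ with at least two different columns, the {\em diameter} and the {\em facial distance} are
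\[
\diam(A):=\max_{i,j}\|a_i-a_j\|,\qquad
\Phi(A):=\min_{\substack{G\in\faces(\conv(A))\\ \emptyset\ne G\ne\conv(A)}}\ \ \min_{\substack{s\in\conv(A\setminus G)\\ t\in G}}\|s-t\|.
\]
Part (b) of the next proposition is~\cite[Proposition 1]{GutmP18}. Part (a) consists of the error bound~\cite[Lemma 2]{GutmP18} and its tightness. The proof is at the end of the section.

\begin{proposition}\label{prop.exact}
Let $\bar A\in\R^{(p+1)\times n}$ and $A\in\R^{m\times n}$ each have at least two different columns.
\begin{itemize}
\item[(a)] For every $v\in\R^p$,
\[
\Phi_v(\bar A)=\min_{\substack{\bar u\in F(v)\\ x\in\Delta_{n-1}\setminus Z_{\bar A}(\bar u)}}\frac{2\|\bar Ax-\bar u\|_v}{\dist(x,Z_{\bar A}(\bar u))}.
\]
\item[(b)] Over all $u\in\conv(A)$ and $x\in\Delta_{n-1}\setminus Z_A(u)$, the ratio $2\|Ax-u\|/\dist(x,Z_A(u))$ has minimum $\Phi(A)$ and maximum $\diam(A)$.
\end{itemize}
\end{proposition}

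The relative smoothness and strong convexity constants $L_{f,A}$ and $\mu_{f,A}$ of~\cite{GutmP18} are the supremum and the infimum of
\begin{equation}\label{eq.ratio}
\frac{2\left(f(Ax)-f(u)-\ip{\nabla f(u)}{Ax-u}\right)}{\dist(x,Z_A(u))^2}
\end{equation}
over the pairs $(u,x)$ in part (b). Their quotient is the {\em relative condition number}.

\begin{corollary}[{\cite[Corollary 1]{GutmP18}}]
Let $\R^m$ carry the Euclidean norm, let $A\in\R^{m\times n}$ have at least two different columns, and let $f(u)=\frac12\ip{Qu}{u}+\ip{b}{u}$ with $Q$ symmetric positive definite. Then
\[
L_{f,A}=\frac{\diam(Q^{1/2}A)^2}{4},\qquad
\mu_{f,A}=\frac{\Phi(Q^{1/2}A)^2}{4},\qquad
\frac{L_{f,A}}{\mu_{f,A}}=\frac{\diam(Q^{1/2}A)^2}{\Phi(Q^{1/2}A)^2}.
\]
\end{corollary}

\begin{proof}
The numerator of~\eqref{eq.ratio} is $\|Q^{1/2}Ax-Q^{1/2}u\|_2^2$, and $Z_A(u)=Z_{Q^{1/2}A}(Q^{1/2}u)$. Apply Proposition~\ref{prop.exact}(b) to $Q^{1/2}A$.
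\end{proof}

When $\R^p$ is Euclidean, no bound that depends only on $A$, $E$, $b$, $\mu_g$, and $v$ improves on~\eqref{eq.main}, whatever the values of these data.

\begin{example}
Let $\R^p$ carry the Euclidean norm. Fix $A$, $E$, $b$, and $\mu_g$ as in Theorem~\ref{thm.main}, and any $v\in\R^p$. Let $\bar u=(r_0,\rho_0)\in F(v)$ belong to a pair attaining the minimum in Proposition~\ref{prop.exact}(a), and take
\[
g(r):=\frac{\mu_g}{2}\left(\|r-r_0\|_2^2+\ip{v}{r}\right).
\]
Then $g$ is $\mu_g$-strongly convex and $\frac{2}{\mu_g}\nabla g(r_0)=v$. Since $\bar u\in F(v)$,
\[
f(Ax)=\frac{\mu_g}{2}\left(\|\bar Ax-\bar u\|_v^2+\ip{(v,1)}{\bar u}\right)\quad\text{for all }x\in\Delta_{n-1}.
\]
Hence $Z^\star=Z_{\bar A}(\bar u)$, and the choice of $\bar u$ gives $\mu^\star_{f,A}=\mu_g\Phi_v(\bar A)^2/4$.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop.exact}]
(a) By Lemma~\ref{lemma.main} and~\eqref{eq.scale}, each ratio has the form $\|\delta(s-t)\|_v/\delta\ge\|s-t\|_v\ge\Phi_v(\bar A)$. For equality, let $G$, $s$, and $t$ attain the minimum defining $\Phi_v(\bar A)$. Write $s=\bar Ax$, where $x\in\Delta_{n-1}$ puts weight only on columns outside $G$. By~\eqref{eq.face}, each $z\in Z_{\bar A}(t)$ puts weight only on columns in $G$. Thus $\dist(x,Z_{\bar A}(t))=2$, and the ratio for $\bar u=t$ is $\|s-t\|_v=\Phi_v(\bar A)$.

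(b) The formula for the minimum is part (a) with $v=0$ and with $\bar A$ obtained from $A$ by appending a zero row. By Lemma~\ref{lemma.main}, each ratio equals $\|s-t\|$ for some $s,t\in\conv(A)$, and so is at most $\diam(A)$. If $\|a_i-a_j\|=\diam(A)$, then the ratio for $u=a_j$ and the $i$th unit vector $x$ is at least $\diam(A)$, because its denominator is at most $2$.
\end{proof}

\end{document}
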